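# On finite termination of neighbourhood coordinate descent and related algorithms for Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

Neighbourhood coordinate descent fits a Gaussian graphical model by imposing the local Markov property on the covariance matrix, one vertex at a time. We ask when it reaches the maximum likelihood estimate after finitely many updates. Decomposability is not enough: some order of updating terminates if and only if the graph is split, and every order terminates if and only if it is a threshold graph. More generally, we characterize the families of separation statements whose updates can be arranged to terminate. A weaker condition characterizes those for which finitely many updates give an asymptotically efficient estimator. When this condition fails, the worst-case number of updates needed to halve the error grows at least linearly with the condition number, whatever their order.

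## 1. Introduction

Several algorithms for fitting Gaussian graphical models start from the empirical covariance matrix and impose one conditional independence statement after another. The algorithm of Wermuth & Scheidt (1977) uses pairwise statements, one of the algorithms of Speed & Kiiveri (1986) uses the cliques of the complementary graph, and neighbourhood coordinate descent (Hastie et al., 2009, §17.3.1) uses local statements. Højsgaard & Lauritzen (2024) recommend the last as the default method, and show that it can be started at a singular covariance matrix if the colouring number of the graph does not exceed the degrees of freedom.

For a chordal graph the estimate is explicit, and iterative proportional scaling over suitably ordered cliques finds it in one cycle (Haberman, 1974; Lauritzen, 1996). One might expect the same of neighbourhood coordinate descent. However, already for a path on five vertices, almost surely no finite sequence of its updates gives the estimate.

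This article makes three contributions. First, we give a necessary and sufficient condition for finite termination of any algorithm of this kind, allowing singular starting values and orders of updating that depend on the data. Second, we give such a condition for termination to first order, which means asymptotic efficiency after finitely many updates and gives local quadratic convergence when these are repeated. Third, we identify the resulting classes of graphs for each of the algorithms above.

Two special cases were known. The separations of a junction tree give the classical explicit estimate. Conversely, the estimate is a rational function of the covariance matrix only for chordal graphs (Sturmfels & Uhler, 2010), so chordality is necessary when the starting value has full rank. Coons et al. (2022) study finite termination of iterative proportional scaling in discrete models, which likewise depends on more than rationality. The combinatorial condition that we find has appeared in work on implications between Markov properties (Matúš, 1992; Yeung et al., 2002); see §4.3. The difficulty in turning an implication into an algorithm is that an update can destroy the independences created by its predecessors.

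## 2. Updates based on conditional independence

### 2.1. The likelihood equations

Let $\mathcal G=(V,E)$ be a simple undirected graph with $|V|=d$. For $A\subseteq V$, let $\mathcal G_A$ be the induced subgraph, $\mathrm{bd}(A)$ the set of vertices outside $A$ with a neighbour in $A$, and
$$\mathrm{cl}(A)=A\cup \mathrm{bd}(A),\qquad r(A)=V\setminus \mathrm{cl}(A).$$
The components of $A$ are those of $\mathcal G_A$, and $A$ is *disconnected* if it has at least two. We write $\Sigma(\mathcal G)$ for the matrix $\Sigma$ with zeros inserted at the off-diagonal positions that are not edges.

The maximum likelihood estimate based on a positive semidefinite matrix $S$ is the positive definite solution to
$$\hat\Sigma(\mathcal G)=S(\mathcal G),\qquad \hat\Sigma^{-1}=\hat\Sigma^{-1}(\mathcal G). \tag{1}$$
It is the unique maximizer of the determinant among positive definite solutions to the first equation. The set of $S$ for which it exists is open, and it depends smoothly on $S$ there (Lauritzen, 1996, Ch. 5). It exists if no nonzero positive semidefinite $\Omega=\Omega(\mathcal G)$ satisfies $\Omega S=0$, since the likelihood then attains its maximum. We measure the error of a positive definite $\Sigma$ with $\Sigma(\mathcal G)=S(\mathcal G)$ by
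$$\gamma(\Sigma)=\log\det\hat\Sigma-\log\det\Sigma .$$

An empirical covariance matrix with $f$ degrees of freedom is written $S=YY^\top$, where the $d\times f$ matrix $Y$ has a Lebesgue density. The colouring number $\mathrm{col}(\mathcal G)$ is the least $k$ for which the vertices can be numbered so that each has fewer than $k$ later neighbours. If $f\ge \mathrm{col}(\mathcal G)$, the estimate exists with probability one (Gross & Sullivant, 2018; Højsgaard & Lauritzen, 2024).

We use two standard facts about chordal graphs (Dirac, 1961; Golumbic, 1980, Ch. 4). Every minimal separator is a proper subset of a complete set. There is also a *perfect numbering*, in which the later neighbours of each vertex form a complete set, and its last vertex may be prescribed. In such a numbering, no interior vertex of a chordless path precedes both of its neighbours on the path.

### 2.2. Separations and their updates

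A *separation* $s$ consists of a set $C\subseteq V$ and a partition of $V\setminus C$ into *parts*, with no edge between different parts. Its update $\tilde\Sigma=D_s\Sigma$ sets
$$\tilde\Sigma_{uv}=\Sigma_{uC}(\Sigma_{CC})^{-}\Sigma_{Cv} \tag{2}$$
for $u$ and $v$ in different parts, using any generalized inverse, and leaves the other entries unchanged. Thus the margin on $A\cup C$ is retained for each part $A$, and the parts become independent given $C$. The update preserves $\Sigma(\mathcal G)$, positive semidefiniteness and positive definiteness.

An algorithm is specified by a family $\mathcal A$ of separations. For a sequence $w=(s_1,\ldots,s_k)$ from $\mathcal A$, with repetitions allowed, we let $D_w=D_{s_k}\cdots D_{s_1}$. Neighbourhood coordinate descent has an update $D_u$ for each vertex, with $C=\mathrm{bd}(u)$ and parts $\{u\}$ and $r(u)$.

**Definition 1.** A separation *divides* $U\subseteq V$ if $U$ is disjoint from $C$ and meets at least two parts. The family $\mathcal A$ divides $U$ if one of its members does. A *bundle* is a disconnected set whose components all have the same boundary.

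The boundary of a bundle is a minimal separator, possibly empty, so it is complete when $\mathcal G$ is chordal.

**Lemma 1.** *Every disconnected set $U_0$ is contained in a bundle $U$ such that any separation dividing $U$ divides $U_0$.*

*Proof.* If a boundary vertex is adjacent to some but not all of the components, add it to the set. The set remains disconnected, and repetition leads to a bundle $U$ all of whose components meet $U_0$. If $U$ is divided, each of its components lies in a single part, so $U_0$ is divided. ∎

### 2.3. Calculating with conditional independence

We write $A\perp B\mid C$ if the partial covariance $\Sigma_{AB\cdot C}=\Sigma_{AB}-\Sigma_{AC}(\Sigma_{CC})^-\Sigma_{CB}$ vanishes. A matrix is *Markov* for a graph if $A\perp B\mid C$ whenever $C$ separates $A$ from $B$.

These notions will be read in two ways. In the *exact reading*, $\Sigma$ is any positive semidefinite matrix. In the *first-order reading*, $\Sigma=\Sigma_0+t\Delta$, where $\Sigma_0$ is a fixed positive definite matrix that is Markov for $\mathcal G$, and all calculations are made modulo $t^2$. Every update fixes $\Sigma_0$ and therefore acts on matrices of this form.

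In both readings,
$$A\perp B\cup B'\mid C\iff A\perp B\mid C\ \text{ and }\ A\perp B'\mid B\cup C. \tag{3}$$
In the exact reading this is a general property of conditional independence. In the first-order reading it follows from
$$\Sigma_{AB'\cdot B\cup C}=\Sigma_{AB'\cdot C}-\Sigma_{AB\cdot C}(\Sigma_{BB\cdot C})^{-1}\Sigma_{BB'\cdot C}. \tag{4}$$
The next lemma is standard (Lauritzen, 1996, Ch. 3). We include the proof to show that it needs only (3).

**Lemma 2.** *Let $V$ be partitioned into $M,N,F$, and assume $M\perp F\mid N$.*

*(a) If $A,B,C$ are disjoint subsets of $M\cup N$ with $A\perp B\mid C$ and $N\subseteq B\cup C$, then $A\perp B\cup F\mid C$.*

*(b) Let $N$ be complete and separate $M$ from $F$ in a graph $\mathcal H$. If the margins on $M\cup N$ and $F\cup N$ are Markov for the induced subgraphs, then $\Sigma$ is Markov for $\mathcal H$.*

*Proof.* In (a) we have $A\subseteq M$, so (3) gives first $A\perp F\mid B\cup C$ and then the assertion.

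In (b) it suffices to consider partitions $A,B,C$ of $V$ with no edge between $A$ and $B$. As $N$ is complete, we may assume $A\cap N=\emptyset$. Applying (a) to $A\cap M$, $B\setminus F$ and $C\setminus F$, and then (3), gives $A\cap M\perp B\cup(A\cap F)\mid C$. By symmetry $A\cap F\perp B\mid C$. Now (3) yields $A\perp B\mid C$. ∎

## 3. Finding a terminating sequence

### 3.1. Two properties of an update

Throughout this section $\mathcal G$ is chordal, and all statements hold in both readings. We shall use induction on the number of vertices. The effect of an update on a margin need not be of the form (2), so we first identify two properties that margins do inherit.

A *task* is a pair $(U,L)$, where $U$ is a bundle and $L$ one of its components. Let $U^*=U$ in the exact reading and $U^*=L$ in the first-order reading. We call $\Sigma$ *ready for* $(U,L)$ if
$$U^*\perp r(U)\mid \mathrm{bd}(U),$$
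and use the same phrase when $U=L$. A *rule* assigns to every task a union $U^-$ of components of $U$ with $L\subseteq U^-\subsetneq U$.

**Definition 2.** Given a rule, a passage from $\Sigma$ to $\tilde\Sigma$ is a *step* for the task $(U,L)$ if the following hold.

(S1) The margin on $\mathrm{cl}(L)$ is unchanged, and if $\Sigma$ is ready for $(U,L)$, then $\tilde\Sigma$ is ready for $(U^-,L)$.

(S2) If $\Sigma$ is Markov for a supergraph $\mathcal H$ of $\mathcal G$ on $V$, and all chordless paths from $u$ to $v$ in $\mathcal H$ are paths in $\mathcal G$, then $\tilde\Sigma_{uv}=\Sigma_{uv}$.

The first property describes the progress made by a step, and the second limits the damage it can do elsewhere.

**Lemma 3.** *Assume that $\mathcal A$ divides every disconnected set or, in the first-order reading, every set with exactly two components. Then there is a rule such that each task has an $s\in\mathcal A$ for which the passage from $\Sigma$ to $D_s\Sigma$ is always a step.*

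*Proof.* Every update satisfies (S2). Indeed, if $u$ and $v$ are in different parts, the assumption on paths implies that $C$ separates them in $\mathcal H$. Hence $u\perp v\mid C$, and (2) changes nothing.

For (S1), let $N=\mathrm{bd}(U)$ and $R=r(U)$. In the exact reading, choose $s$ dividing $U$. Let $A$ be the part containing $L$, let $B$ be the union of the other parts, and put $U^-=U\cap A$. Every vertex of $N$ has neighbours in two parts, so $N\subseteq C\subseteq N\cup(R\setminus B)$. The margin on $A\cup C$ is retained, and this set contains $\mathrm{cl}(L)$. If $\Sigma$ is ready, $\tilde\Sigma$ therefore satisfies $U^-\perp R\setminus B\mid N$ as well as $A\perp B\mid C$. Lemma 2(a) gives $U^-\perp R\cup B\mid N$, and $R\cup B=r(U^-)$.

In the first-order reading, choose another component $L'$ of $U$ and $s$ dividing $L\cup L'$, and put $U^-=U\setminus L'$. Again $N\subseteq C$, and the margin on $\mathrm{cl}(L)$ is retained. Let $c=C\setminus N$, and let $\Gamma$ and $\tilde\Gamma$ be the partial covariance matrices given $N$ before and after the update. If $v$ is in $c$ or in the same part as $L$, then $\tilde\Gamma_{Lv}=\Gamma_{Lv}$. Otherwise (4) gives
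$$\tilde\Gamma_{Lv}=\Gamma_{Lc}(\Gamma_{cc})^{-1}\Gamma_{cv}.$$
At $t=0$ the matrix $\Gamma$ is block diagonal over the components of $V\setminus N$. Hence $\Gamma_{Lc}$ is a multiple of $t$, and $(\Gamma_{cc})^{-1}\Gamma_{cv}$ may be evaluated at $t=0$, where it is supported on the component containing $v$. Since $c\cap L'=\emptyset$, we get $\tilde\Gamma_{LL'}=0$. Since $R$ is a union of components, $\Gamma_{LR}=0$ implies $\tilde\Gamma_{LR}=0$. This is (S1). ∎

### 3.2. Isolating a component

Fix any rule. To *perform* a list of tasks means to make one step for each, in the given order. The conclusions below hold for every starting matrix and every choice of steps.

**Lemma 4.** *Let $M$ be a component of a bundle. There is a finite list of tasks whose performance leaves the margin on $\mathrm{cl}(M)$ unchanged and results in $M\perp r(M)\mid \mathrm{bd}(M)$.*

*Proof.* We use induction on the size of the complete set $N=\mathrm{bd}(M)$. Let $U$ be the union of all components of $V\setminus N$ with boundary $N$, and let $R_1,\ldots,R_k$ be the other components. There are no others if $N=\emptyset$.

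Put $N_i=\mathrm{bd}(R_i)\subsetneq N$, and let $M_i$ be the component of $V\setminus N_i$ containing $N\setminus N_i$. Its boundary is $N_i$, so $M_i\cup R_i$ is a bundle. Further, $U\cup N\subseteq \mathrm{cl}(M_i)$ and $R_i\subseteq r(M_i)$.

Perform the lists for $M_1,\ldots,M_k$, which exist by induction. None of them changes the margin on $U\cup N$. We claim that after the $i$th list,
$$U\perp Z_i\mid N,\qquad Z_i=r(M_1)\cup\cdots\cup r(M_i).$$
The statement $U\perp Z_{i-1}\setminus r(M_i)\mid N$ holds before that list, and survives it because it concerns only $\mathrm{cl}(M_i)$. Afterwards $M_i\perp r(M_i)\mid N_i$, so Lemma 2(a) proves the claim.

As $Z_k=r(U)$, the matrix is now ready for $(U,M)$. Perform $(U,M)$, then $(U^-,M)$, and so on until the first set has been reduced to $M$. The conclusion follows from (S1). ∎

We say that this list *isolates* $M$.

### 3.3. Passing to a margin

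**Lemma 5.** *Let $V$ be partitioned into $M,N,F$, where $N$ is complete and separates $M$ from $F$. Assume that $N$ is completely joined to $F$, or completely joined to $M$, and put $V'=M\cup N$. Then there is a rule for $\mathcal G_{V'}$, and for each task of $\mathcal G_{V'}$ a lifted task of $\mathcal G$, with the following property. If $M\perp F\mid N$ holds before a step for the lifted task, then the margin on $V'$ makes a step for the original task.*

*Proof.* Let $(U',L')$ be a task of $\mathcal G_{V'}$, with boundary $b$. If $U'\cap N=\emptyset$, take $(U,L)=(U',L')$. This is always the case when $N$ is completely joined to $M$. Otherwise $N$ meets exactly one component of $U'$, and we obtain $(U,L)$ by adding $F$ to that component. In either case $U$ is a bundle of $\mathcal G$ with boundary $b$, and its components correspond to those of $U'$. The new rule assigns $U^-\cap V'$ to $(U',L')$.

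The statement of readiness for $(U,L)$ differs from that for $(U',L')$ at most by the addition of $F$ to one side, and that side together with $b$ contains $N$. Thus Lemma 2(a) shows that $\Sigma$ is ready if its margin is. Both conclusions of (S1) pass to the margin.

For (S2), let the margin be Markov for a supergraph $\mathcal H'$ of $\mathcal G_{V'}$. Form $\mathcal H$ by adding $F$ and making $F\cup N$ complete. Then $\Sigma$ is Markov for $\mathcal H$ by Lemma 2(b). A chordless path in $\mathcal H$ between vertices of $V'$ avoids $F$, because $N$ is complete. Hence (S2) for $\mathcal H$ gives (S2) for $\mathcal H'$. ∎

We can now carry out the induction. The decomposition used is familiar from proofs that chordal graphs have simplicial vertices.

**Proposition 1.** *For every chordal graph and every rule, there is a finite list of tasks whose performance results in a matrix that is Markov for the graph.*

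*Proof.* We use induction on $d$. For a complete graph the empty list suffices. Otherwise, choose a maximal nonempty connected set $M$ with $F=r(M)\ne\emptyset$, and let $N=\mathrm{bd}(M)$. By maximality, every vertex of $N$ is adjacent to all of $F$. Hence $M\cup F$ is a bundle and $N$ is complete. Lemma 5 applies to both $M\cup N$ and $F\cup N$, and induction provides a list for each subgraph and its rule.

First perform the lifted list for $M\cup N$, isolating $M$ before each of its tasks. The isolations do not change the margin on $M\cup N$, so by Lemma 5 this margin becomes Markov for $\mathcal G_{M\cup N}$. Isolate $M$ once more. By Lemma 2(b), the matrix is now Markov for the graph $\mathcal H$ obtained from $\mathcal G$ by making $F$ complete.

A chordless path in $\mathcal H$ starting outside $F$ contains at most one vertex of $F$, since it enters $F$ from a vertex adjacent to all of $F$. It is therefore a path in $\mathcal G$. By (S2), any further step changes only entries in $F\times F$. Such a change preserves both the margin on $M\cup N$ and the statement $M\perp F\mid N$. The matrix thus remains Markov for $\mathcal H$, and the same argument applies to all subsequent steps.

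Now perform the lifted list for $F\cup N$. By Lemma 5 this margin also becomes Markov, and Lemma 2(b) completes the proof. ∎

## 4. Exact termination

### 4.1. Nearly singular blocks

The obstructions to termination come from singular matrices that the updates cannot move. Following Højsgaard & Lauritzen (2024), we say that a matrix has *generic rank* $q$ if it has rank $q$ and all its $q\times q$ principal submatrices are nonsingular.

**Lemma 6.** *Let $T$ be a positive semidefinite $U\times U$ matrix of generic rank $q$. Assume that $|C\cap U|\ge q$ for every separation in $\mathcal A$ for which $U$ meets two parts. Then, for any fixed $w$ and positive semidefinite $\Sigma$,*
$$\Sigma_{UU}=T+O(\varepsilon)\quad\text{implies}\quad (D_w\Sigma)_{UU}=T+O(\varepsilon)\qquad(\varepsilon\to0).$$

*Proof.* It suffices to consider one update. Let $u,v\in U$ be in different parts, and choose $c\subseteq C\cap U$ with $|c|=q$. The update preserves the diagonal and the rows in $c$. The Cauchy–Schwarz inequality for partial covariances under $\tilde\Sigma$ therefore gives
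$$\{\tilde\Sigma_{uv}-\Sigma_{uc}(\Sigma_{cc})^{-1}\Sigma_{cv}\}^2\le \Sigma_{uu\cdot c}\,\Sigma_{vv\cdot c}.$$
Both factors on the right are smooth near $T$ and vanish at $T$, so they are $O(\varepsilon)$. Similarly, $\Sigma_{uc}(\Sigma_{cc})^{-1}\Sigma_{cv}=T_{uv}+O(\varepsilon)$. ∎

We use the lemma in two cases. If $U$ is a disconnected set that $\mathcal A$ does not divide, we take $q=1$ and let all entries of $T$ equal one.

If $U$ is a chordless cycle of length $m\ge4$, it remains connected after removal of any vertex, so we may take $q=2$. Number its vertices around the cycle and let
$$T_{jk}=\cos(\theta_j-\theta_k), \tag{5}$$
where the angles $\theta_j$ are distinct modulo $\pi$ and close to $j\pi\lfloor m/2\rfloor/m$. The absolute values of the entries on edges are close to zero for even $m$, and to $\sin\{\pi/(2m)\}<1/2$ for odd $m$. Thus $T(\mathcal G_U)$ is strictly diagonally dominant and positive definite.

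### 4.2. Flattening a cycle

Buhl (1993) showed that the estimate for a cycle can exist for data of rank two. We need this for a cycle inside a larger graph.

**Lemma 7.** *Assume that $\mathcal G$ is not chordal and $f\ge\mathrm{col}(\mathcal G)$. There are a chordless cycle $U$ of length at least four and a $d\times f$ matrix $Y_0$ such that the estimate based on $S_0=Y_0Y_0^\top$ exists and $(S_0)_{UU}$ is the matrix (5).*

*Proof.* Number the vertices so that each has fewer than $f$ later neighbours. Let $i$ be largest such that $\{i,\ldots,d\}$ contains a chordless cycle $U$ of length at least four; then $i\in U$. The vertices after $i$ induce a chordal graph whose complete sets have at most $f$ elements. Renumber them perfectly, ending at an end of the path $U\setminus\{i\}$. Each vertex still has fewer than $f$ later neighbours. The numbers increase along that path, so every vertex of $U$ other than $d$ has a later neighbour in $U$. Consequently each vertex of $U$ has at most $f-2$ later neighbours outside $U$.

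Let the rows of $Y_0$ in $U$ be unit vectors in a fixed plane, at the angles in (5), and choose the other rows generically. Suppose that $\Omega=\Omega(\mathcal G)$ is positive semidefinite with $\Omega S_0=0$. Then the rows $y_k$ of $Y_0$ satisfy
$$\sum_k\Omega_{jk}y_k=0\qquad(j\in V).$$
We show by induction on $j$ that $\Omega_{jk}=0$ unless $j,k\in U$.

If $j\notin U$, the sum involves only $j$ and its later neighbours. The row $y_j$ is outside the span of the rows of these neighbours, so $\Omega_{jj}=0$ and the whole row of $\Omega$ vanishes. If $j\in U$, the sum involves at most $f-2$ rows outside $U$. These are linearly independent modulo the plane, so their coefficients vanish.

It follows that $0=\mathrm{tr}(\Omega S_0)=\mathrm{tr}\{\Omega_{UU}T(\mathcal G_U)\}$. Hence $\Omega=0$, and the estimate exists. ∎

### 4.3. Characterizing termination

**Theorem 1.** *Let $\mathcal A$ be a family of separations of $\mathcal G$, and let $f\ge\mathrm{col}(\mathcal G)$. The following are equivalent.*

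*(i) For an empirical covariance matrix $S$ with $f$ degrees of freedom, there is with positive probability a finite sequence $w$, possibly depending on $S$, such that $D_wS=\hat\Sigma$.*

*(ii) There is a fixed finite sequence $w$ such that $D_wS=\hat\Sigma$ whenever the estimate exists.*

*(iii) There are $k$ and $\alpha<1$ such that, for every positive definite $S$, some sequence of at most $k$ updates satisfies $\gamma(D_wS)\le\alpha\gamma(S)$.*

*(iv) The graph is chordal and $\mathcal A$ divides every disconnected set.*

*Proof.* Assume (iv). Lemma 3 and Proposition 1, in the exact reading, give a sequence for which $\Sigma=D_wS$ is always Markov for $\mathcal G$. In a perfect numbering, the later neighbours of a vertex separate it from the other later vertices. Its conditional variance given all later vertices therefore depends only on a margin over a complete set, and is the same under $\Sigma$ and $\hat\Sigma$. Hence $\det\Sigma=\det\hat\Sigma$, so $\Sigma=\hat\Sigma$. This proves (ii), which implies (i) and (iii).

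Next assume that (iv) fails, and take $U,T,q$ from one of the two cases in §4.1. Let $S_\varepsilon$ be block diagonal, equal to $T+\varepsilon I$ on $U$ and to the identity elsewhere. Its determinant is of exact order $\varepsilon^{|U|-q}$. For fixed $w$, Fischer's inequality and Lemma 6 give
$$\det D_wS_\varepsilon\le\det(D_wS_\varepsilon)_{UU}=O(\varepsilon^{|U|-q}).$$
Thus $\gamma(S_\varepsilon)-\gamma(D_wS_\varepsilon)$ is bounded as $\varepsilon\to0$. On the other hand, $\gamma(S_\varepsilon)\to\infty$. For a cycle this follows by comparing $\hat\Sigma$ with $S_\varepsilon(\mathcal G)$. For a disconnected set, inserting zeros between one component and the others gives a completion with determinant at least $\varepsilon^{|U|-2}$. There are finitely many sequences of length at most $k$, so (iii) fails.

It remains to show that (i) implies (iv). For fixed $w$, the matrix $D_w(YY^\top)$ is a rational function of $Y$ outside a proper algebraic subset. Indeed, if this holds for $\Sigma$, choose a maximal $c\subseteq C$ for which $\det\Sigma_{cc}$ is not identically zero. Wherever this determinant is nonzero, $C$ may be replaced by $c$ in (2).

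By countability, (i) gives a single $w$ that succeeds on a set of positive measure. The determinant of $D_w(YY^\top)$ is then not identically zero, whereas its cofactors at the non-edges are. By (1),
$$D_w(YY^\top)=\hat\Sigma\quad\text{for almost all }Y. \tag{6}$$
If $\mathcal G$ is not chordal, let $Y$ tend to the matrix $Y_0$ of Lemma 7 through values satisfying (6). Lemma 6 gives $\hat\Sigma_{UU}\to T$, which is singular. But $\hat\Sigma$ tends to the positive definite estimate based on $S_0$, a contradiction.

So $\mathcal G$ is chordal. If some disconnected set is not divided, Lemma 1 gives a bundle $U$ that is not divided. Its boundary $N$ is a proper subset of a complete set, so $|N|<f$. Choose $Y_0$ so that its rows in $U$ all equal one unit vector, and its rows in $N$ are orthonormal and orthogonal to that vector. Let $Y\to Y_0$ through values satisfying (6).

Then $\hat\Sigma_{NN}\to I$, and by Lemma 6 all entries of $\hat\Sigma_{UU}$ tend to one. In particular, the difference between any two variables in $U$ has variance tending to zero. Each vertex of $N$ has a neighbour in $U$, with which its covariance tends to zero, so $\hat\Sigma_{UN}\to0$. For $u$ and $v$ in different components of $U$, the Markov property now gives
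$$\hat\Sigma_{uv}=\hat\Sigma_{uN}(\hat\Sigma_{NN})^{-1}\hat\Sigma_{Nv}\to0,$$
contradicting $\hat\Sigma_{uv}\to1$. ∎

The second half of (iv) has a known meaning. For discrete variables, the statements in $\mathcal A$ imply the global Markov property for all distributions, positive or not, exactly when $\mathcal A$ divides every disconnected set (Yeung et al., 2002); see also Geiger & Pearl (1993), and Matúš (1992) for pairwise and local statements. Our matrix of ones is the usual counterexample with identical variables, and (5) plays the role of the example of Moussouris (1974). Related results for databases concern acyclic join dependencies (Beeri et al., 1983) and boundedness of the chase (Sagiv, 1988). None of these results is used in the proof.

## 5. Termination to first order

### 5.1. Linearizing the updates

Let $\Sigma$ be positive definite and Markov for $\mathcal G$, with inverse $K$. We call $w$ *efficient at* $\Sigma$ if the maps $S\mapsto D_wS$ and $S\mapsto\hat\Sigma$ have the same derivative at $S=\Sigma$. For samples from $N(0,\Sigma)$, this is equivalent by the delta method to $f^{1/2}(D_wS-\hat\Sigma)\to0$ in probability. If $w$ is efficient at $\hat\Sigma$, then repetition of $w$ converges quadratically near $\hat\Sigma$.

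Give the symmetric matrices the inner product $\mathrm{tr}(K\Delta K\Delta')$, with norm $\|\cdot\|$. Let $P$ be the orthogonal projection onto the matrices supported on non-edges. Let $P_s$ be the orthogonal projection onto those supported on pairs from different parts of $s$.

The update $D_s$ changes only the entries at these pairs, and makes the inverse vanish there. The derivative of inversion is $\Delta\mapsto-K\Delta K$, so the derivative of $D_s$ is $I-P_s$. In the same way, (1) shows that the estimate has derivative $I-P$. Writing $Q_w=(I-P_{s_k})\cdots(I-P_{s_1})$, we find that $w$ is efficient if and only if $Q_wP=0$.

We shall use the inequality
$$\|\Delta-Q_w\Delta\|^2\le\sum_{j=1}^k\|P_{s_j}\Delta\|^2, \tag{7}$$
which underlies the noncommutative union bound of Sen (2012). It follows by induction from the orthogonal decomposition $\Delta-(I-P_s)\Delta'=P_s\Delta+(I-P_s)(\Delta-\Delta')$.

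### 5.2. Finding a slow direction

**Lemma 8.** *Assume that $\mathcal G$ is not chordal, or that some set with exactly two components is not divided by $\mathcal A$. There is a constant $c\ge1$ such that, for $0<\varepsilon\le1$, the model contains a covariance matrix with condition number at most $1+d/\varepsilon$, at which some $\Delta=P\Delta\ne0$ satisfies*
$$\|P_s\Delta\|^2\le c\,\varepsilon\|\Delta\|^2\qquad(s\in\mathcal A).$$

*Proof.* It suffices to consider small $\varepsilon$. Let $F_1,F_2$ be the components of the undivided set, or two arcs partitioning a chordless cycle, each with at least two vertices. Let $\Lambda$ be the sum of the Laplacian matrices of $\mathcal G_{F_1}$ and $\mathcal G_{F_2}$, padded with zeros, and take $K=\Lambda+\varepsilon I$.

For vectors write $|x|^2=x^\top Kx$ and $x\odot y=xy^\top+yx^\top$. Let $\pi_A$ be the $K$-orthogonal projection onto the vectors supported on $A$. Different parts of a separation give orthogonal subspaces, so
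$$P_s(x\odot y)=\sum_{A\ne B}\pi_Ax\odot\pi_By,\qquad \|x\odot y\|\le2|x||y|, \tag{8}$$
where the sum is over ordered pairs of parts.

Suppose that $x$ is a fixed vector supported on $F_i$, that $F_i\not\subseteq A$, and that $(\Lambda x)_A=0$. Proper principal submatrices of the Laplacian of a connected graph are positive definite, and hence
$$|\pi_Ax|^2=(Kx)_A^\top(K_{AA})^{-1}(Kx)_A=O(\varepsilon^2). \tag{9}$$
Let $z_i$ be the indicator vector of $F_i$, so that $\Lambda z_i=0$ and $|z_i|^2=\varepsilon|F_i|$.

For the undivided set, take $\Delta=z_1\odot z_2$. Its squared norm is of exact order $\varepsilon^2$. In each term of (8), either $F_1\not\subseteq A$ or $F_2\not\subseteq B$. Thus (9) gives $\|P_s\Delta\|^2=O(\varepsilon^3)$.

For the cycle, let $g_i$ be supported on $F_i$ and increase linearly along it from zero to one, with the two ends of value zero adjacent. Take
$$\Delta=z_1\odot g_2-g_1\odot z_2.$$
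This vanishes on the two edges between the arcs, so $\Delta=P\Delta$. Its two terms have squared norms of exact order $\varepsilon$ and inner product $O(\varepsilon^2)$, so $\|\Delta\|^2$ is of exact order $\varepsilon$.

Consider a term $\pi_Az_1\odot\pi_Bg_2$ in (8). If $F_1\not\subseteq A$, then (9) applies to $z_1$. If $F_1\subseteq A$, then $B$ contains neither end of $F_2$, so (9) applies to $g_2$. The terms from $g_1\odot z_2$ are treated symmetrically, and $\|P_s\Delta\|^2=O(\varepsilon^2)$. ∎

**Theorem 2.** *Let $\mathcal A$ be a family of separations of $\mathcal G$. If $\mathcal G$ is chordal and $\mathcal A$ divides every set with exactly two components, then some finite sequence is efficient throughout the model. Otherwise:*

*(a) for almost every concentration matrix in the model, no finite sequence is efficient;*

*(b) there is a constant $c'$ such that, for every $k\ge1$, some positive definite $S$ has an estimate with condition number at most $c'k$ and satisfies $\gamma(D_wS)>\gamma(S)/2$ for all sequences of at most $k$ updates.*

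*Proof.* Under the stated condition, Lemma 3 and Proposition 1 in the first-order reading give a sequence $w$, not depending on $\Sigma$ or $\Delta$, for which $D_w(\Sigma+t\Delta)$ is Markov modulo $t^2$. Its inverse then vanishes at non-edges modulo $t^2$, so $PQ_w=0$. Each $P_s$ commutes with $P$, and hence $Q_wP=0$.

Otherwise, apply Lemma 8 with $\varepsilon=1/(16ck)$. By (7), every sequence of at most $k$ updates has $\|Q_w\Delta\|\ge3\|\Delta\|/4$. Thus, for each $w$, the rational function $Q_wP$ of $K$ is not identically zero. Part (a) follows by countability.

For (b), take $S=\Sigma+t\Delta$, so that $\hat\Sigma=\Sigma$. Since $D_wS-\Sigma$ is supported on non-edges, the linear term in the expansion of its log determinant vanishes, and
$$\gamma(D_wS)=\tfrac12t^2\|Q_w\Delta\|^2+O(t^3).$$
This includes the empty sequence. As $9/16>1/2$, any sufficiently small $t>0$ will do. ∎

## 6. Comparing the algorithms

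### 6.1. Neighbourhood coordinate descent

A graph is *split* if its vertices can be partitioned into a complete set and an independent set. Equivalently, it is chordal and has no induced subgraph consisting of two disjoint edges (Földes & Hammer, 1977). Let $\omega$ be the size of a largest complete set. In a split graph, $d-\omega$ vertices of smallest degree may be taken as the independent set (Hammer & Simeone, 1981).

**Corollary 1.** *If $\mathcal G$ is split, neighbourhood coordinate descent in order of increasing degree reaches the estimate after $d-\omega$ updates whenever it exists, and no shorter sequence does so for all $S$. If $\mathcal G$ is not split and $f\ge\mathrm{col}(\mathcal G)$, then with probability one no finite sequence reaches the estimate, and (a) and (b) of Theorem 2 hold.*

*Proof.* The separation at $u$ divides a disconnected set exactly when $\{u\}$ is one of its components. The conditions of Theorems 1 and 2 therefore both say that $\mathcal G$ is split. This proves the second assertion.

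For the first, let $u$ and $v$ be distinct members of the independent set. The update $D_u$ creates $u\perp r(u)\mid\mathrm{bd}(u)$. The update $D_v$ preserves this statement by Lemma 2(a), since it retains the margin on $V\setminus\{v\}$ and $u\notin\mathrm{bd}(v)$. Once the independent set has been visited, each of its variables is a linear function of its neighbours plus a residual independent of all other variables. The margin on the complete set, the regression coefficients and the residual variances agree with those of $\hat\Sigma$, so the matrix equals $\hat\Sigma$.

A shorter sequence leaves two non-adjacent vertices $u,v$ unvisited and so retains $S_{uv}$, on which $\hat\Sigma$ does not depend. ∎

For a split graph in this order, the starting value of Højsgaard & Lauritzen (2024) is thus already the estimate. In contrast, a tree containing a path on five vertices is never split.

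The order of updating can matter even for split graphs. A *threshold graph* is a split graph without an induced path on four vertices. Equivalently, each of its induced subgraphs has a vertex that is isolated or adjacent to all others (Chvátal & Hammer, 1977).

**Corollary 2.** *Neighbourhood coordinate descent terminates for every positive definite $S$, and every schedule visiting each vertex infinitely often, if and only if $\mathcal G$ is a threshold graph.*

*Proof.* For a threshold graph we use induction on $d$. If $u$ is isolated, its covariances with other variables are zero from its first visit onwards, and the remaining margin follows the algorithm for $\mathcal G_{V\setminus\{u\}}$. If $u$ is adjacent to all others, its row never changes. By (4), the partial covariance matrix given $u$ follows the algorithm for $\mathcal G_{V\setminus\{u\}}$, and its inverse is the corresponding block of $\Sigma^{-1}$. In both cases the algorithm terminates.

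For the converse, Corollary 1 allows us to assume that there is an induced path $1,2,3,4$. Let all variances equal one and all other variables be independent of everything else, so that their updates have no effect. Take $S_{12}=S_{34}=p\ne0$, $S_{23}=0$ and $S_{24}=y\ne0$, and follow the triple $(\Sigma_{13},\Sigma_{24},\Sigma_{14})$. This is zero at the estimate.

The update $D_1$ gives $(0,y,py)$. The updates $D_2,D_3,D_4$ then give, successively,
$$(0,p^2y,py),\qquad (h(y),p^2y,py),\qquad (h(y),0,ph(y)),\qquad h(y)=\frac{p^2(1-p^2)y}{1-p^4y^2}.$$
By symmetry, $D_3,D_2,D_1$ lead to $(0,y',py')$ with $y'=h\{h(y)\}\ne0$. Sweeping back and forth along the path therefore never reaches the estimate. ∎

### 6.2. Other families of updates

Table 1 gives the consequences of Theorems 1 and 2 for five families. A *complete split graph* is one whose non-edges are all the pairs within a single set. The update of a *block* $A$ has $C=\mathrm{bd}(A)$ and parts $A$ and $r(A)$.

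Table 1. *Graphs for which some finite sequence of updates is exact, or efficient*

| Unit of updating | Exact | Efficient |
|---|---|---|
| Non-edge | At most one non-edge | Complete split |
| Clique of the complementary graph | Complete split | Complete split |
| Vertex | Split | Split |
| Block of at most $k$ vertices | Chordal, with no induced subgraph having two components larger than $k$ | As for exact |
| Arbitrary separation | Chordal | Chordal |

In the first two rows the parts are single vertices. The sets divided are, respectively, the non-edges and the independent sets with at least two elements. In both rows, all sets with two components are divided exactly when no three vertices induce just one edge. Such a graph is complete multipartite, and it is chordal exactly when it is complete split. All its disconnected sets are independent, and they are all pairs exactly when there is at most one non-edge.

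In the fourth row, a disconnected set is divided exactly when it has a component with at most $k$ vertices. In the last row every disconnected set is divided. The first row shows that the conditions of the two theorems are different.

## 7. Discussion

We have determined when an algorithm that imposes separation statements can reach the maximum likelihood estimate in finitely many updates, and when it can do so to first order. By Theorem 1, an algorithm that cannot terminate also has no rate of contraction that holds uniformly over the data. For a general family, the sequence constructed in §3 repeats updates many times, and we have not determined whether one of polynomial length always exists.

For neighbourhood coordinate descent the dividing line is the class of split graphs. On these, part of one sweep is exact. On every other graph, including most trees, no order of updating avoids a worst-case cost that grows at least linearly with the condition number. It may therefore be worthwhile to decompose the graph along its complete separators before the iteration is started.
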